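\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\F{\mathbb{F}}
\newcommand\E{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\ind{\mathbb{I}}
\newcommand\Bb{\mathbb{B}}
\newcommand\Mc{\mathcal{M}}
\newcommand\Rc{\mathcal{R}}
\newcommand\Hc{\mathcal{H}}
\newcommand\eps{\varepsilon}
\newcommand{\ip}[1]{\lfloor #1 \rfloor}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\lin}{span}
\allowdisplaybreaks[1]

\begin{document}

\title{The price of dimension for the sequential half-space empirical process under strong mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider stationary sequences in $\R^d$ with strong mixing coefficients $\alpha_j\le j^{-a}$, where $a>1$ is bounded away from one. The best constant in a root-$n$ bound for the sequential empirical process indexed by half-spaces, valid for all such sequences and all $n$, is shown to be $\exp\{\Theta(d/a)\}$ up to factors polynomial in $d$. For independent data it is of order $\sqrt d$. The lower bound holds for every estimator of the half-space probabilities. For fixed $a$ and observations in a Euclidean unit ball of unrestricted dimension, the minimax rate in the max-sliced $1$-Wasserstein distance is $(\log n)^{-2}$, up to a factor $\log\log n$, in place of $n^{-1/2}$.
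\end{abstract}

\section{Introduction}

Let $(X_i)_{i\in\Z}$ be a strictly stationary sequence in $\R^d$ with marginal law $P$. For a unit vector $w$ and $t\in\R$, put $F(w,t)=\Prob(\scp{w}{X_1}\le t)$, and let $F_n$ be the empirical version of $F$ based on $X_1,\dots,X_n$. The sequential half-space empirical process is
\[
 \Bb_n(s,w,t)=\frac1{\sqrt n}\sum_{i=1}^{\ip{sn}}\{\ind(\scp{w}{X_i}\le t)-F(w,t)\},\qquad s\in[0,1].
\]
For $s=1$ it underlies the confidence sets of Beran and Millar (1986). If the observations are independent, its supremum norm $\|\Bb_n\|_\infty$ is of order at most $\sqrt d$, uniformly in $n$ and $P$; see van der Vaart and Wellner (1996). Under polynomial $\beta$-mixing, the blocking method of Yu (1994) shows that a sample size polynomial in $d$ and $1/\delta$ still suffices to estimate $F$ uniformly to within $\delta$.

We work instead with the strong mixing coefficients
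\[
 \alpha_j=\sup\{|\Prob(A\cap B)-\Prob(A)\Prob(B)|:A\in\sigma(X_i:i\le0),\ B\in\sigma(X_i:i\ge j)\}.
\]
Limit theorems under a rate $\alpha_j=O(j^{-a})$ often require $a$ to grow with the dimension. For the process indexed by lower-left orthants, Dhompongsa (1984) assumed $a>d+2$. For function classes, the polynomial rates of Andrews and Pollard (1994), Mohr (2020) and Scholze and Steland (2024) depend on the growth of the bracketing numbers; for geometric rates see also Ben Hariz (2005) and the preprint arXiv:2612.26461. In the case of orthants, Rio (2000) removed the dimension from the hypothesis by proving weak convergence for every $a>1$. B\"ucher (2015) extended this to the sequential process by means of an Ottaviani-type inequality.

These theorems keep $d$ fixed while $n$ tends to infinity. They do not tell whether the link between dimension and mixing rate is an artefact of the proofs, or whether it returns in the constants. We answer this question for half-spaces. Any exponent $a>1$ gives the root-$n$ rate. However, for $a$ bounded away from one, the worst-case constant is $\exp\{\Theta(d/a)\}$ up to polynomial factors, and no other estimator avoids this price (Theorem~\ref{theo:half}). A polynomial constant is therefore available exactly when $a$ is at least of order $d/\log d$.

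Two further consequences of our construction concern procedures that are valued for their mild dependence on $d$. The first is the max-sliced $1$-Wasserstein distance
\[
 W(F,G)=\sup_{|w|=1}\int_\R|F(w,t)-G(w,t)|\,dt .
\]
For independent observations in the unit ball, $W(F_n,F)$ is $O_\Prob(n^{-1/2})$ uniformly in $d$; see Boedihardjo (2024). Under any fixed polynomial strong mixing rate with $a\ge1$, the best dimension-free rate is $(\log n)^{-2}$, up to a factor $\log\log n$ (Theorem~\ref{theo:wass}). The second is linear classification. Once $d$ exceeds a multiple of $a\log^2n$, no learning rule can guarantee an excess risk of smaller order than $1/(a\log^2 n)$ (Theorem~\ref{theo:class}).

It has been known since Dehling (1983) that coupling with independent variables can fail under strong mixing in infinite dimensions. Our lower bounds show that the loss is one of information, and not only one of technique. They come from a stationary sequence over a finite field whose past and future are almost independent in the sense of $\alpha_1$, although $n$ consecutive terms typically span only $O(\log n)$ dimensions (Lemma~\ref{lem:seq}). The upper bound for $\Bb_n$ comes from an extension of B\"ucher's inequality to many sums at once (Lemma~\ref{lem:ott}). This upper bound also covers orthants. Whether the lower bound does is left open.

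\section{Main results}

Let $\Mc(d,a)$ be the class of strictly stationary sequences in $\R^d$ with $\alpha_j\le j^{-a}$ for all $j\ge1$. Fix $\gamma\in(0,1/2)$. Let $K_n(d,a)$ be the infimum of all $x$ such that $\Prob(\|\Bb_n\|_\infty>x)\le\gamma$ throughout $\Mc(d,a)$. Let $R_n(d,a)$ be the infimum of all $\delta$ for which some estimator $\hat F$, based on $X_1,\dots,X_n$, satisfies $\Prob(\|\hat F-F\|_\infty>\delta)\le\gamma$ throughout $\Mc(d,a)$. The choice $\hat F=F_n$ shows that $\sqrt n\,R_n\le K_n$.

\begin{theorem}\label{theo:half}
Let $\eta>0$. There are constants $c,C>0$, depending only on $\eta$ and $\gamma$, such that the following holds for all $d\ge2$ and $a\ge1+\eta$.
\begin{enumerate}
\item[(i)] We have
\[
 \frac cd\,e^{cd/a}\le\sup_{n\ge1}\sqrt n\,R_n(d,a)\le\sup_{n\ge1}K_n(d,a)\le d^{C}e^{Cd/a}.
\]
\item[(ii)] If $2\le n\le e^{cd/a}$, then
\[
 \frac cd\exp\Big(-\frac{Ca\log^2n}{d}\Big)\le R_n(d,a)\le\frac{K_n(d,a)}{\sqrt n}\le d^C\exp\Big(-\frac{ca\log^2n}{d}\Big).
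\]
\end{enumerate}
\end{theorem}

For example, fix $a>1$ and $\eps>0$. By (ii), if $d=\lceil A\log n\rceil$ with $A$ large enough, then $R_n(d,a)\ge n^{-\eps}$ for all large $n$.

In the next two theorems, $c$ and $C$ are positive absolute constants.

\begin{theorem}\label{theo:wass}
Let $a\ge1$ and $n\ge3$, and consider the sequences in $\Mc(d,a)$ with values in the Euclidean unit ball.
\begin{enumerate}
\item[(i)] For every $d$ and every such sequence,
\[
 \E\,W(F_n,F)\le C\,\frac{\log\log n}{\log^2n}.
\]
\item[(ii)] If $d\ge Ca\log^2n$, then for every estimator $\hat F$ there is such a sequence with
\[
 \Prob\Big(W(\hat F,F)\ge\frac{c}{a\log^2n}\Big)>\frac12 .
\]
\end{enumerate}
\end{theorem}

The risk of a classifier $g:\R^d\to\{-1,1\}$ is its probability of error under the marginal law of a labelled observation. We call $g$ linear if it is constant or if $\{g=1\}$ is a half-space.

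\begin{theorem}\label{theo:class}
Let $a\ge1$, $n\ge3$ and $d\ge Ca\log^2n$. Consider any rule that computes a classifier $\hat g$, linear or not, from $n$ consecutive labelled observations. There is a strictly stationary sequence in $\R^d\times\{-1,1\}$ with $\alpha_j\le j^{-a}$ for all $j\ge1$ for which, with probability at least $1/4$, the risk of $\hat g$ exceeds that of some linear classifier by at least $c/(a\log^2n)$.
\end{theorem}

We first prove all the lower bounds. They use the fact that a linear relation modulo a prime is weakly visible to real half-spaces. For parities, this idea appears in the computational hardness result of Kalai et al.\ (2008).

\begin{proof}[Proof of the lower bounds in Theorem~\ref{theo:half}]
Let $n\ge2$ and $a\ge1$, and put $k=\lceil3\log_2n\rceil+4\le8\log_2n$. Suppose that a prime $p$ and an integer $\nu\ge1$ satisfy
\begin{equation}\label{eq:par}
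 Q:=p^\nu\ge2^{10ak},\qquad D:=\nu k+1\le d .
\end{equation}
Let $(Y_i)$ be the sequence in $\F_Q^k$ from Lemma~\ref{lem:seq}. With $T=2^{k-1}$, we have $k^4Q^{-1/2}\le T^{-a}$ and $T^{\lceil j/T\rceil}\ge T\lceil j/T\rceil\ge j$. Hence the mixing coefficients of $(Y_i)$ are at most $j^{-a}$.

Identify $\F_p^D$ with $\{0,\dots,p-1\}^D\subset\R^D\subset\R^d$. For an injective $\F_p$-linear map $\Lambda:\F_Q^k\to\F_p^D$, put $X_i=\Lambda Y_i$. This sequence belongs to $\Mc(d,a)$. The range of $\Lambda$ is a linear hyperplane $H$ of $\F_p^D$, and the marginal law $P_H$ is uniform on $H\setminus\{0\}$. For distinct hyperplanes,
\begin{equation}\label{eq:sep}
 P_H(H)=1,\qquad P_{H'}(H)=\frac{p^{D-2}-1}{p^{D-1}-1}\le\frac12 .
\end{equation}

Now draw $\Lambda$ uniformly at random, independently of $(Y_i)$. Let $V$ be the $\F_p$-span of $X_1,\dots,X_n$. The joint law of $H$ and the data is invariant under $\mathrm{GL}_D(\F_p)$. The maps that fix $V$ pointwise act transitively on the hyperplanes containing $V$. Therefore, given the data, $H$ is uniform among these hyperplanes. By Lemma~\ref{lem:seq}, the vectors $Y_1,\dots,Y_n$ span $\F_Q^k$ with probability at most $2n^32^{-k}\le1/8$. Thus
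\begin{equation}\label{eq:codim}
 \Prob(\operatorname{codim}V\ge\nu+1)\ge7/8 ,
\end{equation}
and on this event at least three hyperplanes contain $V$. Averaging over $\Lambda$ gives the following principle.
\begin{quote}
$(*)$ If the laws $P_H$ are pairwise at least $2\delta$ apart in some metric, then for every estimator there is a $\Lambda$ under which its error is at least $\delta$ with probability at least $\frac78\cdot\frac23>\frac12$.
\end{quote}

Write $H=\{y:\scp uy\equiv0\bmod p\}$ with a nonzero $u\in\{0,\dots,p-1\}^D$. Then $H$ is the part of the grid that lies on the real hyperplanes $\{\scp uy=jp\}$, $0\le j<Dp$. By \eqref{eq:sep}, the masses that $P_H$ and $P_{H'}$ give to one of these differ by at least $1/(2Dp)$. On the grid, this hyperplane is the difference of two nested closed half-spaces. So $P_H$ and $P_{H'}$ differ by at least $1/(4Dp)$ on some half-space, and $(*)$ yields $R_n\ge1/(8dp)$.

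Assume $d>8\log_2n$ and take $\nu=\ip{(d-1)/k}\ge d/(3k)$. By Bertrand's postulate there is a prime $p$ between $2^{10ak/\nu}$ and twice this number. Then \eqref{eq:par} holds, and
\begin{equation}\label{eq:low}
 R_n(d,a)\ge\frac1{16d}\,2^{-30ak^2/d}\ge\frac1{16d}\exp\Big(-\frac{C'a\log^2n}{d}\Big)
\end{equation}
with an absolute constant $C'\ge4$. This is the lower bound in (ii).

If $d/a$ exceeds a suitable absolute constant, choose $n\ge2$ such that $d/(8C'a)\le\log n\le d/(4C'a)$. Then \eqref{eq:low} gives $\sqrt n\,R_n\ge n^{1/4}/(16d)$, which is the lower bound in (i). For smaller $d/a$ it is enough to note that $R_1\ge1/4$. Indeed, take independent observations from the uniform law on two out of three given collinear points. The three possible laws are at distance $1/2$ from each other, and one observation leaves two of them equally likely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:wass}(ii)]
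Use the same construction with $p=2$ and $\nu=\lceil10ak\rceil$, so that $D\le Ca\log^2n$. Divide the observations by $\sqrt D$ to place them in the unit ball. Given $H$ and $u$ as above, let $w=u/|u|$, and let $\varphi(t)$ be the distance from $t$ to the even multiples of $1/(|u|\sqrt D)$. The function $\varphi$ is $1$-Lipschitz. Moreover, $\varphi(\scp{w}{y}/\sqrt D)$ vanishes for $y\in H$ and is at least $1/D$ for the other $y\in\{0,1\}^D$. By \eqref{eq:sep} and Kantorovich duality, the rescaled laws are at least $1/(2D)$ apart in $W$. Now apply $(*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:class}]
Again let $p=2$ and $\nu=\lceil10ak\rceil$. Read $y=(y',y_D)\in\{0,1\}^D$ as the point $y'$ with label $(-1)^{y_D}$. The risk of a classifier $g$ is $(1-P_H\phi_g)/2$, where $\phi_g(y)=g(y')(-1)^{y_D}$.

The vector $u=(u',u_D)$ is uniform on $\{0,1\}^D\setminus\{0\}$, so $u_D=1$ with probability at least $1/2$. In that case the label equals $(-1)^{\scp{u'}{y'}}$ on $H$. For $s\in\{0,\dots,D-1\}$ we have
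\[
 (-1)^s=\epsilon_0+\sum_{j=1}^{D-1}(-1)^j\operatorname{sign}(s-j+\tfrac12)
\]
with a constant $\epsilon_0\in\{0,1\}$. Hence the label is a sum of at most $D$ linear classifiers, and one of them satisfies $P_H\phi_g\ge1/D$.

For arbitrary $g$, the function $\phi_g$ has mean zero on the cube. Its average over $H$ is therefore the Walsh coefficient $\widehat{\phi_g}(u)$, which differs from $P_H\phi_g$ by at most $2^{3-D}\le1/(4D)$. By Parseval's identity, at most $16D^2$ coefficients exceed $1/(4D)$. On the event in \eqref{eq:codim}, given the data, $u$ is uniform on a set with at least $2^\nu$ elements. Since $\nu\ge90$ and $D\le\nu^2$, we conclude that $u_D=1$ and $P_H\phi_{\hat g}\le1/(2D)$ hold together with probability at least
\[
 \tfrac12-\tfrac18-16D^22^{-\nu}\ge\tfrac14 .
\]
The excess risk is then at least $1/(4D)$. Some fixed $\Lambda$ attains at least this average probability.
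\end{proof}

For the upper bounds we need three known facts.
\begin{enumerate}
\item[(F1)] If $U$ and $V$ are bounded random elements of a separable Hilbert space, measurable with respect to $\sigma(X_i:i\le m)$ and $\sigma(X_i:i\ge m+\ell)$ respectively, then
\[
 |\E\scp UV-\scp{\E U}{\E V}|\le10\,\alpha_\ell\,\|U\|_\infty\|V\|_\infty
\]
(Dehling and Philipp, 1982).
\item[(F2)] There is an absolute constant $C_0$ with the following property. For $d\ge2$, every finite $G\subset\R^d$ and every $\delta\in(0,1)$, there is a family of at most $(d/\delta)^{C_0d}$ subsets of $G$, called containers, such that for each half-space $B$ some container includes $B\cap G$ and has at most $\delta|G|$ further points (the container lemma of Braverman et al., 2019).
\item[(F3)] If two sequences are independent of each other, the mixing coefficients of the sequence of pairs are at most the sums of their coefficients (Bradley, 2005, Theorem~5.1).
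\end{enumerate}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{theo:half}]
Constants in this proof depend only on $\eta$ and $\gamma$. We show that, for all $n$ and all $\theta\in(0,1/2]$,
\begin{equation}\label{eq:up}
 K_n(d,a)\le d^{C}\Big(n^{1/2-\theta}+\frac a\theta\,e^{Cd\theta/a}\Big).
\end{equation}
The choice $\theta=1/2$ gives (i) for $a\le d+1+\eta$. Larger $a$ follow because $K_n$ is nonincreasing in $a$. For (ii), take $\theta=a\log n/(4Cd)$, which is at most $1/4$ if $c$ is small. The second term in the bracket is then $4Cd\,n^{1/4}/\log n\le6Cd\,n^{1/2-\theta}$, and (ii) follows.

It suffices to prove \eqref{eq:up} when $P$ is uniform on a finite set. Indeed, any $P$ is a weak limit of such laws $P^{(m)}$. Using auxiliary i.i.d.\ uniform variables $\zeta_i$, one can construct $X_i^{(m)}=\psi_m(X_i,\zeta_i)$ with law $P^{(m)}$ such that, along a subsequence, $X_i^{(m)}\to X_i$ almost surely. By (F3), these sequences lie in $\Mc(d,a)$. For each $w$, the corresponding processes converge at all but countably many $t$. Right-continuity in $t$ gives $\|\Bb_n\|_\infty\le\liminf_m\|\Bb_n^{(m)}\|_\infty$, and Fatou's lemma transfers the bound. The same semicontinuity, applied to $w$, reduces $\|\Bb_n\|_\infty$ to a countable supremum, so there is no issue of measurability.

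So let $P$ be uniform on a finite set $G$, and write
\[
 S_k(A)=\sum_{i=1}^k\{\ind(X_i\in A)-P(A)\}.
\]
For $k\le n$,
\begin{equation}\label{eq:var}
 \Var S_k(A)\le n\Big\{P(A)+2\sum_{j\ge1}\min(\alpha_j,P(A))\Big\}\le Cn\,P(A)^{\eta/(1+\eta)} .
\end{equation}
Put $\kappa=\eta/(8+4\eta)$, $b=\kappa a$ and $\ell=\lceil n^{1/2-\kappa}\rceil$. Since $1/2-2\kappa=1/(2+\eta)\ge1/(1+a)$, we have
\[
 (n/\ell)\,\alpha_\ell\le n^{1-(1+a)(1/2-\kappa)}\le n^{-b}.
\]
Let $j_0=\lceil C_2\log_2d\rceil$, where $C_2\ge1$ is chosen below. Put $J=\ip{\theta\log_2n}$ and $\delta_j=2^{j_0-j}$. Note that $\delta_J\le4d^{C_2}n^{-\theta}$. If $J\le j_0$, then \eqref{eq:up} follows from $\|\Bb_n\|_\infty\le\sqrt n\le\sqrt n\,\delta_J$. Assume therefore that $J>j_0$.

For $j_0<j\le J$, fix a family of containers with accuracy $\delta_j$. By (F2), it can be chosen with at most $2^{C_0dj}$ members. For a half-space $B$, let $B_j$ be its container at level $j$, and let $B_{j_0}=G$. Since $S_k(G)=0$,
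\begin{equation}\label{eq:chain}
 S_k(B)\le n\delta_J+\sum_{j=j_0+1}^J\{S_k(B_j\setminus B_{j-1})-S_k(B_{j-1}\setminus B_j)\}.
\end{equation}
The set differences at level $j$ have mass at most $2\delta_j$. As $B$ varies, their number $N_j$ satisfies $2N_j\le2^{C_1dj}$ with $C_1=2C_0+1$. Apply Lemma~\ref{lem:ott} to them with
\[
 \eps_j=2^{-bj/\theta}\ge n^{-b},\qquad r=\lceil2C_1d\theta/b\rceil,\qquad\sigma_j^2=C(2\delta_j)^{\eta/(1+\eta)},
\]
where the last choice comes from \eqref{eq:var}. We have $(2N_j)^{1/r}\eps_j\le\eps_j^{1/2}\le2^{-\kappa j}$ and $r\le Cd$. Hence, for $C_2$ large enough, all $\eps_j$ are at most $1/64$, and the exceptional probabilities add up to at most $12r\sum_{j>j_0}2^{-\kappa j}\le\gamma$.

Outside the exceptional events, \eqref{eq:chain} gives, for all $B$ and $k\le n$,
\[
 \frac{S_k(B)}{\sqrt n}\le\sqrt n\,\delta_J+192\cdot2^r\,\frac b\theta\sum_{j=j_0+1}^Jj\,(\sigma_j+2n^{-\kappa}).
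\]
The last sum is at most $Cj_0$, because $\sigma_j$ decays geometrically in $j-j_0$ and $J\le\log_2n$. On $G$, the complement of a half-space is again the trace of a half-space, so the same bound holds for $-S_k(B)$. This proves \eqref{eq:up}.
\end{proof}

For lower-left orthants and their complements, under uniform margins, containers are obtained by rounding the corner to a grid of mesh $\delta/d$. The upper bounds of Theorem~\ref{theo:half} therefore hold, by the same chaining, for the process studied by B\"ucher (2015).

The last proof combines the regularized-leader argument of online learning (see Shalev-Shwartz, 2012) with a gradual passage from a Hilbert norm to the norm of interest. A related interpolation is used by Naor (2017) for nonlinear spectral gaps.

\begin{proof}[Proof of Theorem~\ref{theo:wass}(i)]
We may assume that $n$ is large. Rounding the observations changes $W(F_n,F)$ by at most twice the rounding error and does not increase the mixing coefficients. So we may also assume that they take values in a finite subset $G$ of the unit ball. Put
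\[
 L=\ip{\log^2n/(1000\log\log n)}.
\]

By duality, $W(F_n,F)$ is the supremum of $(P_n-P)\varphi(\scp w\cdot)$ over unit vectors $w$ and $1$-Lipschitz functions $\varphi$ on $[-1,1]$ with $\varphi(0)=0$. Here $P_n$ is the empirical measure. Extend $\varphi$ by reflection to a function of period $4$. By Jackson's theorem, it is uniformly within $C/L$ of a trigonometric polynomial with frequencies in $\frac\pi2\Z\cap[-L,L]$. The coefficients of this polynomial are bounded by a constant. It is therefore enough to show, for each fixed $\vartheta\in\{0,\pi/2\}$ and $c_z(x)=\cos(\scp zx+\vartheta)$, that
\begin{equation}\label{eq:cos}
 \E\sup_{|z|\le L}|(P_n-P)c_z|\le CL^{-2}.
\end{equation}

We represent $c_z$ in two ways. First, let $\mathcal N$ be the standard Gaussian measure on $\R^d$, let $q=1+L^{-2}$, and for $h\in L^q(\mathcal N)$ put
\[
 f_h(x)=e^{|x|^2/2}\int h(y)\cos(\scp yx+\vartheta)\,\mathcal N(dy),\qquad x\in G .
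\]
Then $\|f_h\|_\infty\le2\|h\|_q$, and $\mathcal G=\{f_h:\|h\|_q\le2\}$ is a compact, convex, symmetric subset of $\R^G$. For $h(y)=e^{\scp zy-|z|^2/2}$ we have $f_h=c_z$ and $\|h\|_q=e^{(q-1)|z|^2/2}$. Hence $c_z\in\mathcal G$ for $|z|\le L$.

Second, let $\Phi(x)=e^{-L/2}(L^{j/2}x^{\otimes j}/\sqrt{j!})_{j\ge0}$, a vector of norm at most one in the Hilbert sum of the tensor powers of $\R^d$. Every function on $G$ is a polynomial, so
\[
 \|f\|_\Hc=\min\{|v|:f=\scp v{\Phi(\cdot)}\text{ on }G\}
\]
defines a Hilbert norm on $\R^G$, and $\|f\|_\infty\le\|f\|_\Hc$. The Taylor series of the cosine gives $\|c_z\|_\Hc^2\le e^{L+|z|^2/L}$. Hence $\|c_z\|_\Hc\le e^L$ for $|z|\le L$.

Let $(X_i')$ be an independent copy of $(X_i)$, and let $Z_{j,k}=\sum_{j<i\le k}(\delta_{X_i}-\delta_{X_i'})$. For a signed measure $\mu$ on $G$ and $t>0$, define
\[
 N_t(\mu)=\max\{\mu f:f\in\mathcal G,\ \|f\|_\Hc\le t\},\qquad e(m,t)=m^{-1}\,\E N_t(Z_{0,m}).
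\]
Note that $N_t(Z_{0,m})\le m\min(8,2t)$. We claim that, for positive integers $K,m,\ell$ and all $t,t'>0$,
\begin{equation}\label{eq:rec}
 e(Km,t)\le e(m,t')+\frac{8L}{\sqrt K}+\frac{16\ell}m+\frac{160\,t}{\ell\,t'} .
\end{equation}

To prove this, let $\lambda=2mL\sqrt K$ and
\[
 \Psi(\mu)=\max\{\mu f_h-\tfrac\lambda2\|h\|_q^2:\|h\|_q\le2,\ \|f_h\|_\Hc\le t\}.
\]
The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex on $L^q$ (Ball, Carlen and Lieb, 1994). Thus the maximizer $h_\mu$ is unique, and at any feasible $h$ the objective is at most $\Psi(\mu)-\lambda\|h-h_\mu\|_q^2/(2L^2)$. If $Z$ has total variation at most $2m$, it follows that
\[
 \Psi(\mu+Z)-\Psi(\mu)-Zf_{h_\mu}\le\sup_{y\ge0}\Big(4my-\frac{\lambda y^2}{2L^2}\Big)=\frac{8m^2L^2}{\lambda}.
\]
Let $g_j=f_{h_\mu}$ for $\mu=Z_{0,jm}$. Since $\Psi(0)=0$ and $N_t\le\Psi+2\lambda$, summing over blocks gives
\begin{equation}\label{eq:regret}
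 N_t(Z_{0,Km})\le8mL\sqrt K+\sum_{j=0}^{K-1}Z_{jm,(j+1)m}\,g_j .
\end{equation}
By uniqueness, $h_{-\mu}=-h_\mu$. As $Z_{0,jm}$ has a symmetric law, $\E g_j=0$.

In the $j$th summand, replace the block by $\tilde Z=Z_{jm+\ell,(j+1)m+\ell}$. This costs at most $16\ell$. The function $N_{t'}$ is the support function of the intersection of $\mathcal G$ with an ellipsoid, and hence the infimal convolution of their support functions. We can therefore write $\tilde Z=Z'+Z''$, where $Z'$ and $Z''$ are functions of $\tilde Z$ and
\[
 \max_{f\in\mathcal G}Z'f+t'\,\|Z''\|_{\Hc^*}=N_{t'}(\tilde Z)\le8m .
\]
Then $\E Z'g_j\le m\,e(m,t')$. By (F1), (F3) and $\E g_j=0$,
\[
 \E Z''g_j\le10\cdot\frac2\ell\cdot t\cdot\frac{8m}{t'} .
\]
Inserting these bounds in \eqref{eq:regret} proves \eqref{eq:rec}.

Now choose
\[
 K=L^8,\qquad\ell=\lceil n^{1/4}\rceil,\qquad m_i=K^i\lceil n^{1/2}\rceil,\qquad t_i=n^{(i-1)/8},
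\]
and let $I=\lceil8L/\log n\rceil+1$, so that $t_I\ge e^L$. Starting from $e(m_0,t_0)\le2n^{-1/8}$ and applying \eqref{eq:rec} $I$ times, we get
\[
 e(m_I,t_I)\le CI(L^{-3}+n^{-1/8})\le CL^{-2}.
\]
For large $n$, the choice of $L$ ensures that
\[
 I\log K\le(8L/\log n+2)\cdot16\log\log n\le\tfrac14\log n ,
\]
so $m_I\le2n^{3/4}$. Splitting the sample into blocks of length $m_I$ gives $e(n,t_I)\le e(m_I,t_I)+16n^{-1/4}$. By Jensen's inequality, the left side of \eqref{eq:cos} is at most $e(n,t_I)$. This proves \eqref{eq:cos}.
\end{proof}

\section{Auxiliary lemmas}

Neither the subspaces spanned by the past nor the pattern of their dimensions may give away much about the future. We achieve the second requirement by prescribing the dimension spanned over each time interval as the height of a Cartesian tree (Vuillemin, 1980), built from independent marks on that interval alone. Vector configurations with prescribed ranks on intervals are familiar from positroid varieties; see Knutson, Lam and Speyer (2013).

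\begin{lemma}[A mixing sequence of logarithmic rank]\label{lem:seq}
Let $Q$ be a prime power, $k\ge2$ and $T=2^{k-1}$. There is a strictly stationary sequence $(Y_i)_{i\in\Z}$, with uniform marginal law on $\F_Q^k\setminus\{0\}$, such that for all $j,n\ge1$
\[
 \alpha_j\le(k^4Q^{-1/2})^{\lceil j/T\rceil},\qquad\E\,2^{\dim\lin(Y_1,\dots,Y_n)}\le2n^3 .
\]
\end{lemma}

\begin{proof}
Let $\xi=(\xi_i)_{i\in\Z}$ be i.i.d.\ uniform on $[0,1]$. Call $x$ an ancestor of $y$ if $\xi_x$ is the largest mark on the integer interval with endpoints $x$ and $y$. Almost surely this is a partial order on $\Z$. Let $h(s,t)$ be the largest size of a chain in $[s,t]$, with $h(t+1,t)=0$, and put $\varrho=\min(h,k)$. Then $\varrho(s,t)$ depends only on $\xi_s,\dots,\xi_t$. It has the following properties, as well as their mirror images.
\begin{enumerate}
\item[(R1)] $\varrho(t,t)=1$, and extending an interval by one point raises $\varrho$ by $0$ or $1$.
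\item[(R2)] If $s<t$ and $\varrho(s+1,t)=\varrho(s+1,t-1)$, then $\varrho(s,t)=\varrho(s,t-1)$.
\item[(R3)] If $s\le t<u$ and $i=\min\{\varrho(s,t),\varrho(t+1,u)\}<k$, then $\varrho(s,u)>i$.
\end{enumerate}
Property (R1) is clear. For (R3), the position of the largest mark in $[s,u]$ lies in one of the two parts and can be added to any chain in the other.

For (R2), denote the common value by $i$; we may assume $i<k$. If $\varrho(s,t-1)=i+1$, the claim follows from $\varrho(s,t)\le\varrho(s+1,t)+1$. If $\varrho(s,t-1)=i$, a chain of size $i+1$ in $[s,t]$ would have to contain both $s$ and $t$. One of these points would then carry the largest mark of $[s,t]$. Adding it to a longest chain of $[s+1,t-1]$ would contradict $\varrho(s,t-1)=\varrho(s+1,t)=i$. This proves (R2). By (R3) and induction, $\varrho=k$ on every interval of $T$ points.

\emph{Construction.} Fix $\xi$. For vectors $y_i\in\F_Q^k$ indexed by a finite interval, write $V_{s,t}=\lin(y_s,\dots,y_t)$, with $V_{t+1,t}=\{0\}$. Call the configuration admissible if $\dim V_{s,t}=\varrho(s,t)$ on every subinterval. An admissible configuration on $[s_0,t-1]$ remains admissible after adding $y_t$ if and only if, for every $s\in[s_0,t]$,
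\[
 y_t\in V_{s,t-1}\quad\Longleftrightarrow\quad\varrho(s,t)=\varrho(s,t-1).
\]
By (R2), the indices $s$ satisfying the right side form an initial segment of $[s_0,t-1]$. If the segment is empty, the condition says that $y_t$ lies outside $V_{s_0,t-1}$, which is then a proper subspace. Otherwise, let $s^*$ be its last point. The condition becomes
\begin{equation}\label{eq:ext}
 y_t\in V_{s^*,t-1}\setminus V_{s^*+1,t-1}.
\end{equation}
These two spaces have consecutive dimensions, because
\[
 \varrho(s^*,t-1)=\varrho(s^*,t)\ge\varrho(s^*+1,t)=\varrho(s^*+1,t-1)+1 .
\]
In both cases the number of extensions is positive and does not depend on the given configuration. The same holds for extensions to the left. Consequently, the uniform laws on admissible configurations are consistent. They define the conditional law of $(Y_i)$ given $\xi$.

This conditional law is invariant under $\mathrm{GL}_k(\F_Q)$, and its restriction to an interval depends only on the marks in that interval. The construction commutes with shifts. Hence $(Y_i)$ is stationary and has the stated marginal law.

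\emph{Rank.} A chain with lowest element $y$ consists of $y$, of records of $\xi_{y-1},\xi_{y-2},\dots$, and of records of $\xi_{y+1},\xi_{y+2},\dots$. The number $R$ of records among $m$ i.i.d.\ marks is a sum of independent indicators with means $1,1/2,\dots,1/m$, so $\E2^R=m+1$. Therefore
\[
 \E\,2^{\varrho(1,n)}\le\sum_{y=1}^n2y(n-y+1)\le2n^3 .
\]

\emph{Mixing.} We first work conditionally on $\xi$, with the spaces $V_{s,t}$ formed from the $Y_i$. The spaces $V_{s,t}$, $s\le t+1$, make up a complete flag $\mathsf F_t$, which is a function of $Y_{t-T+1},\dots,Y_t$. By \eqref{eq:ext}, the law of $Y_{t+1}$ given $(Y_i)_{i\le t}$ depends only on $\mathsf F_t$. Also, $\mathsf F_{t+1}$ is determined by $\mathsf F_t$ and $Y_{t+1}$. Thus the past $(Y_i)_{i\le t}$ and the future $(Y_i)_{i>t}$ are independent given $\mathsf F_t$. By symmetry, they are also independent given the flag $\mathsf G_t$ made up of the spaces $V_{t+1,u}$, $u\ge t$. For centred square-integrable functions $f$ of the past and $g$ of the future, this gives
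\[
 \E[fg]=\E\big[\E(f\mid\mathsf F_t)\,g\big]=\E\big[\E(f\mid\mathsf F_t)\,\E(g\mid\mathsf G_t)\big].
\]
By (R3), the two flags share no subspace other than $\{0\}$ and $\F_Q^k$. Lemma~\ref{lem:flag} now yields $|\E[fg]|\le\rho\,\|f\|_2\|g\|_2$ with $\rho=k^4Q^{-1/2}$.

Hence $\E(g\mid Y_i,i\le t)$ has norm at most $\rho\|g\|_2$. It is a centred function of $\mathsf F_t$, and so of the future after time $t-T$. Repeating the argument at the times $j-1,j-1-T,\dots$, as long as they are nonnegative, we obtain
\[
 |\Prob(A\cap B\mid\xi)-\Prob(A\mid\xi)\Prob(B\mid\xi)|\le\rho^{\lceil j/T\rceil}
\]
for $A\in\sigma(Y_i:i\le0)$ and $B\in\sigma(Y_i:i\ge j)$. Finally, $\Prob(A\mid\xi)$ and $\Prob(B\mid\xi)$ depend on disjoint sets of marks and are therefore independent. Taking expectations completes the proof.
\end{proof}

For a complete flag $\mathsf F$, let $\mathsf F^i$ denote its member of dimension $i$.

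\begin{lemma}[Flags without a common member]\label{lem:flag}
Let $(\mathsf F,\mathsf G)$ be a random pair of complete flags in $\F_Q^k$, $k\ge2$, whose law is invariant under $\mathrm{GL}_k(\F_Q)$. If almost surely $\mathsf F^i\ne\mathsf G^i$ for all $0<i<k$, then the maximal correlation of $\mathsf F$ and $\mathsf G$ is at most $k^4Q^{-1/2}$.
\end{lemma}

\begin{proof}
All operators act on $L^2$ of the uniform law on flags. The orbits of pairs of flags are indexed by the permutations $w$ of $k$ letters. Let $A_w$ average over the flags in position $w$ relative to a given one. Let $A_i$ average over the $Q$ flags that differ from the given one exactly in the $i$th member. Then $A_w=A_{i_1}\cdots A_{i_l}$ for every reduced word $(i_1,\dots,i_l)$ of $w$ (Iwahori, 1964), and $l\le l_0=k(k-1)/2$. Call $w$ full if flags in position $w$ differ in every dimension $0<i<k$. A reduced word of such a $w$ contains every index $1,\dots,k-1$.

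Let $E_i$ be the orthogonal projection that averages over all $Q+1$ choices of the $i$th member. Then $A_i=E_i-(\mathrm{Id}-E_i)/Q$, so $\|A_i-E_i\|\le1/Q$. If $|i-j|\ge2$, then $E_i$ and $E_j$ commute. Given the other members of a uniform flag, its $i$th and $(i+1)$st members form a uniform incident point--line pair in a projective plane of order $Q$. The incidence matrix $M$ of this plane satisfies $MM^\top=Q\,\mathrm{Id}+\mathbf 1\mathbf 1^\top$. The point and the line therefore have maximal correlation $\sqrt Q/(Q+1)$. It follows that $E_iE_{i+1}$ and $E_{i+1}E_i$ are both within $Q^{-1/2}$ of the projection that averages over both members. So all commutators have norm at most $2Q^{-1/2}$.

A word of length $l$ can be sorted by at most $l(l-1)/2$ adjacent transpositions, and $E_i^2=E_i$. With $E=E_1\cdots E_{k-1}$, we get for every full $w$
\[
 \|A_w-E\|\le l/Q+l(l-1)Q^{-1/2}\le l_0^2\,Q^{-1/2}.
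\]
By invariance, the conditional expectation operator $A$ of $\mathsf G$ given $\mathsf F$ is a convex combination of the $A_w$ with full $w$. The projection $\Pi$ onto the constants is also a convex combination of the $A_w$. In it, the permutations that are not full have total weight at most $(k-1)/Q$, because two independent uniform flags agree in a given dimension $0<i<k$ with probability at most $1/Q$. Therefore
\[
 \|A-\Pi\|\le2l_0^2\,Q^{-1/2}+2(k-1)/Q\le k^4Q^{-1/2}.\qedhere
\]
\end{proof}

The last lemma replaces the factor $N$ of a union bound by essentially $N^{1/r}$, at the cost of a factor $2^r$ in the level. It applies the doubling argument of Hoffmann-J{\o}rgensen (1974) to the number of large sums.

\begin{lemma}[An Ottaviani-type inequality for many sums]\label{lem:ott}
Let $(X_i)$ be strictly stationary with marginal law $P$, and let $\mathcal A$ be a family of at most $N$ measurable sets. Put $S_k(A)=\sum_{i=1}^k\{\ind(X_i\in A)-P(A)\}$, and suppose that $\Var S_k(A)\le\sigma^2n$ for all $k\le n$ and $A\in\mathcal A$. Let $\ell,r$ be positive integers, and let $0<\eps\le1/64$ satisfy $(n/\ell)\alpha_\ell\le\eps$. Then
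\[
 \Prob\Big(\max_{A\in\mathcal A}\max_{k\le n}|S_k(A)|>96\cdot2^r\log_2(1/\eps)\,(\sigma\sqrt n+\ell)\Big)\le12\,r\,(2N)^{1/r}\eps .
\]
\end{lemma}

\begin{proof}
We may assume $\ell<n$. For $0\le j\le k\le n$, let
\[
 M_{j,k}(A)=\max_{j\le i\le i'\le k}|S_{i'}(A)-S_i(A)| .
\]
This quantity is subadditive over adjacent intervals and is at most $k-j$. Put $\Rc_{j,k}(x)=\{A\in\mathcal A:M_{j,k}(A)>x\}$, $\Rc(x)=\Rc_{0,n}(x)$ and $\pi(x)=\max_A\Prob(A\in\Rc(x))$.

For a single set $A$ and $y>0$, Lemma~3 of B\"ucher (2015) states that
\begin{multline*}
 \Prob\big(\max_{k\le n}|S_k|>3y\big)\big\{1-\max_{k\le n}\Prob(|S_n-S_k|>y)\big\}\\
 \le\Prob(|S_n|>y)+\Prob\big(\max_{0<k-j\le2\ell}|S_k-S_j|>y\big)+\ip{n/\ell}\,\alpha_\ell .
\end{multline*}
For $y=8\sigma\sqrt n+2\ell$, the middle term on the right vanishes. Chebyshev's inequality then gives $\pi(x_0)\le2/63$ for $x_0=6y$.

Fix $x>0$. For $m\ge1$ with $(m+1)\ell<n$, define
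\[
 \mathcal D_m=\Rc_{0,m\ell}(x)\setminus\Rc_{0,(m-1)\ell}(x),\qquad\mathcal E_m=\Rc_{(m+1)\ell,n}(x).
\]
The families $\mathcal D_m$ are disjoint. Moreover, $\mathcal D_m$ depends only on the $X_i$ with $i\le m\ell$, and $\mathcal E_m$ only on those with $i>(m+1)\ell$. Considering the first block in which $M_{0,\cdot}(A)$ exceeds $x$ and using subadditivity, we find that
\begin{equation}\label{eq:incl}
 \Rc(2x+2\ell)\subset\bigcup_m(\mathcal D_m\cap\mathcal E_m).
\end{equation}

Applied to one set at a time, \eqref{eq:incl} gives $\pi(2x+2\ell)\le\pi(x)^2+\eps$. Define $x_{s+1}=2x_s+2\ell$. Then $2\pi(x_{s+1})\le\max\{(2\pi(x_s))^2,4\eps\}$, and by induction $2\pi(x_s)\le\max(2^{-2^s},4\eps)$. Let $s_0$ be the least integer with $2^{s_0}\ge\log_2(1/\eps)$. Then $\pi(x_s)\le2\eps$ for all $s\ge s_0$.

Next, we apply \eqref{eq:incl} to all sets at once. For $K>0$, consider the random vectors
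\[
 U_m=\ind_{\mathcal D_m}\,\ind(|\Rc_{0,m\ell}(x)|\le K),\qquad V_m=\ind_{\mathcal E_m}\,\ind(|\mathcal E_m|\le K)
\]
in $\R^{\mathcal A}$. Their Euclidean norms are at most $\sqrt K$. The coordinates of $\sum_mU_m$ add up to at most $K$, and each coordinate of $\E V_m$ is at most $\pi(x)$. On the event $\{|\Rc(x)|\le K\}$ the truncations have no effect, so $|\Rc(2x+2\ell)|\le\sum_m\scp{U_m}{V_m}$ there. By (F1),
\begin{equation}\label{eq:count}
 \E\big[\,|\Rc(2x+2\ell)|\;\ind(|\Rc(x)|\le K)\big]\le K\{\pi(x)+10\eps\}.
\end{equation}

Let $K_i=N(2N)^{-i/r}$, so that $K_0=N$ and $K_r=1/2$. By \eqref{eq:count} and Markov's inequality,
\[
 \Prob\big(|\Rc(x_{s_0+i+1})|>K_{i+1},\ |\Rc(x_{s_0+i})|\le K_i\big)\le12\eps\,(2N)^{1/r}
\]
for $0\le i<r$. Since $|\Rc(x_{s_0})|\le K_0$ always holds, $\Rc(x_{s_0+r})$ is empty except with probability at most $12r(2N)^{1/r}\eps$. It remains to note that
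\[
 x_{s_0+r}\le2^{s_0+r}(x_0+2\ell)\le96\cdot2^r\log_2(1/\eps)\,(\sigma\sqrt n+\ell).\qedhere
\]
\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength\leftmargin{1.5em}\setlength\itemindent{-1.5em}\setlength\itemsep{0pt}}
\item Andrews, D. W. K. and D. Pollard (1994). An introduction to functional central limit theorems for dependent stochastic processes. \emph{Internat. Statist. Rev.} 62, 119--132.
\item Ball, K., E. A. Carlen and E. H. Lieb (1994). Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.} 115, 463--482.
\item Ben Hariz, S. (2005). Uniform CLT for empirical process. \emph{Stochastic Process. Appl.} 115, 339--358.
\item Beran, R. and P. W. Millar (1986). Confidence sets for a multivariate distribution. \emph{Ann. Statist.} 14, 431--443.
\item Boedihardjo, M. T. (2024). Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666.
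\item Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surv.} 2, 107--144.
\item Braverman, M., G. Kol, S. Moran and R. R. Saxena (2019). Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547. Conference version: Near optimal distributed learning of halfspaces for two parties, \emph{COLT 2021}.
\item B\"ucher, A. (2015). A note on weak convergence of the sequential multivariate empirical process under strong mixing. \emph{J. Theoret. Probab.} 28, 1028--1037. arXiv:1304.5113.
\item Dehling, H. (1983). A note on a theorem of Berkes and Philipp. \emph{Z. Wahrsch. Verw. Gebiete} 62, 39--42.
\item Dehling, H. and W. Philipp (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. \emph{Ann. Probab.} 10, 689--701.
\item Dhompongsa, S. (1984). A note on the almost sure approximation of the empirical process of weakly dependent random vectors. \emph{Yokohama Math. J.} 32, 113--121.
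\item \emph{The empirical process of strongly mixing data} (2026). Preprint, arXiv:2612.26461.
\item Hoffmann-J{\o}rgensen, J. (1974). Sums of independent Banach space valued random variables. \emph{Studia Math.} 52, 159--186.
\item Iwahori, N. (1964). On the structure of a Hecke ring of a Chevalley group over a finite field. \emph{J. Fac. Sci. Univ. Tokyo Sect. I} 10, 215--236.
\item Kalai, A. T., A. R. Klivans, Y. Mansour and R. A. Servedio (2008). Agnostically learning halfspaces. \emph{SIAM J. Comput.} 37, 1777--1805.
\item Knutson, A., T. Lam and D. E. Speyer (2013). Positroid varieties: juggling and geometry. \emph{Compos. Math.} 149, 1710--1752.
\item Mohr, M. (2020). A weak convergence result for sequential empirical processes under weak dependence. \emph{Stochastics} 92, 140--164.
\item Naor, A. (2017). A spectral gap precludes low-dimensional embeddings. In \emph{33rd International Symposium on Computational Geometry}.
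\item Rio, E. (2000). \emph{Th\'eorie asymptotique des processus al\'eatoires faiblement d\'ependants}. Springer.
\item Scholze, F. A. and A. Steland (2024). On the weak convergence of the function-indexed sequential empirical process and its smoothed analogue under nonstationarity. arXiv:2412.01635.
\item Shalev-Shwartz, S. (2012). Online learning and online convex optimization. \emph{Found. Trends Mach. Learn.} 4, 107--194.
\item van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Vuillemin, J. (1980). A unifying look at data structures. \emph{Comm. ACM} 23, 229--239.
\item Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} 22, 94--116.
\end{list}

\end{document}
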